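# TWO DIAGNOSTICS CAN FORCE EXPONENTIAL PLAN LIBRARIES IN CHECKABLE SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In hard-budget search with a fixed number $K$ of hidden states, rejection-only retries can be precomputed. One call to a polynomial-size library is nearly optimal, whatever continuation follows. We determine how much of this survives when the stored plans must also run diagnostics. Let $B$ be the budget cap, $\epsilon$ the allowed loss, and $M=\min\{B,1/\epsilon\}$. For every fixed $K\ge2$ and sufficiently large $M$, we construct a stationary bank with two diagnostics on which serving all continuations in one call takes $\exp(\Omega(M\epsilon^{-(K-1)/2}))$ plans. With $h$ calls, for $h$ up to a small constant times $M$, the exponent is still of order at least $(M/h)(h\epsilon)^{-(K-1)/2}$, less $O(\log(1/\epsilon))$. These bounds hold even when loss and calls are averaged over a uniform prior and budget. For that averaged criterion, and without a binding diagnostic quota, we prove matching upper bounds for every stationary bank. The exponents agree within a constant for one call. For $h$ calls, they agree within the number of actions times a polylogarithm in $B/\epsilon$.

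## 1 INTRODUCTION

A solver that meets the same menu of actions in many searches would like to prepare its plans once. It does not yet know the prior, the budget, or what it will do afterwards. It therefore needs a library that contains a good plan for each of these possibilities.

*Cost-Indexed Bracketing for Checkable Search* (Anonymous, 2026) supplies such a library when failed attempts reveal only rejection. Its grid stores at most $(B+1)(\lceil B/\epsilon\rceil+1)^K$ count plans and loses at most $\epsilon$ against every continuation. That paper also shows that stationary diagnostics can be moved in front of the count plan. It leaves those diagnostics to the online recursion, one decision at a time.

We ask whether the library can be extended to cover them. There is reason to hope so. Stationary actions commute, beliefs have only $K-1$ coordinates, and continuation values are convex. Even if a whole phase cannot be stored, long pieces of it might be.

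In the worst case, neither is possible at polynomial size. Two hidden states and two diagnostics with at most six outcomes each can force $\exp(\Omega(\epsilon^{-3/2}))$ whole-phase plans at budget $\lceil1/\epsilon\rceil$. For any fixed $K\ge2$, a library of $N$ plans can need

$$\Omega\!\left(M\big/\ln^{2/(K+1)}(N/\epsilon)\right)\tag{1}$$

calls, on a bank where only $O(M)$ actions are affordable. If $N$ is polynomial in $1/\epsilon$, precomputation then reduces the number of online decisions by a sublogarithmic factor at best.

We also show that this example is close to the worst possible. The upper bound extends the frontloading idea: it moves a fictitious weak diagnostic from the end of the phase to the start, replacing one piece of an optimal policy at each move.

## 2 Search interface and the size of a reusable library

**Actions and plans.** Fix $K\ge2$ and put $d=K-1$. Constants, including those in asymptotic notation, depend only on $K$. We write $|u|$ for the $\ell_1$ norm and $\odot$ for the coordinatewise product.

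A *stationary bank* has a static hidden state $\ell\in\{0,\dots,d\}$ and $m$ repeatable actions. Action $a$ has a positive integer cost $c_a$ and finitely many unsuccessful outcomes $y$. Their statewise probabilities $q_{a,y}\in[0,1]^K$ satisfy $\sum_yq_{a,y}\le\mathbf1$. The missing mass is absorbing success. Invocations are independent given $\ell$. A plain completion has one unsuccessful outcome, and a diagnostic has no missing mass. Budget is the only resource, so no diagnostic quota binds.

A *plan* $o$ is a finite decision tree of actions. A node $\gamma$ has spent cost $t_\gamma$ and likelihood vector $A_\gamma$, the product of the $q_{a,y}$ on its path. The plan is affordable at budget $b$ if every path costs at most $b$. For an unnormalized state mass $u\ge0$, write

$$P_of(b,u)=\sum_{\text{leaves }\gamma}f(b-t_\gamma,\;u\odot A_\gamma).$$

**Continuations.** Leaving the bank with budget $b$ yields success mass

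$$W(b,u)=\max_{\alpha\in H_b}u^\top\alpha,\qquad H_0\subseteq\dots\subseteq H_B\subset[0,1]^K,$$

where the $H_b$ are finite and nonempty. The optimal value after a phase has this form in the source interface.

Conversely, every such $W$ can follow a bank of diagnostics in that interface. Add one unit of budget. For each $\alpha\in H_b$, offer a refresh of cost $b+1$ that succeeds with probability $\alpha_\ell$ and otherwise ends the search.

Put $G(b,u)=|u|-W(b,u)$. The optimal failure mass is $F^*=\min_oP_oG$, the minimum being over affordable plans.

**Libraries and calls.** A library is a set of plans chosen without knowing $W$. A *planner* knows $W$, the prior, and the budget, and has unlimited computation. It repeatedly calls an affordable library plan, sees all its outcomes, and eventually leaves the bank. Its *regret* is its failure probability minus $F^*$.

Means are taken over a prior uniform on the simplex and an independent budget uniform on $\{0,\dots,B\}$. An *$(\epsilon,h)$-library* admits, for every $W$, a planner with mean regret at most $\epsilon$ and at most $h$ mean calls. This is weaker than a guarantee at every prior and budget, so our lower bounds apply to that requirement too.

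Let $N_m(B,\epsilon,h)$ be the smallest size of such a library, maximized over banks with at most $m$ actions. Throughout, $B\ge1$, $0<\epsilon\le1/4$, and

$$M=\min\{B,1/\epsilon\},\qquad \mathcal E=\frac Mh\,(h\epsilon)^{-(K-1)/2}.$$

**Theorem 1** (Library size)**.** *There are $c_0,c,C>0$ such that, for $m\ge2$ and $1\le h\le c_0M$,*

$$c\,\mathcal E-C\ln(1/\epsilon)\;\le\;\ln N_m(B,\epsilon,h)\;\le\;Cm\,\mathcal E\,\ln^{3K+1}(B/\epsilon).$$

*For $h=1\le c_0M$, we have $\ln N_m=\Theta(M\epsilon^{-(K-1)/2})$, uniformly in $m$. If also $B\le1/\epsilon$, the same order holds when one call must give regret at most $\epsilon$ at every prior and budget.*

For $B\ge1/\epsilon$, the exponent is $\mathcal E=(h\epsilon)^{-(K+1)/2}$. In general $\mathcal E\ge(M/h)^{(K+1)/2}$, which gives (1). Theorem 1 follows from Theorems 2–4 and the parameter choice in Appendix A.5.

## 3 The relationship to macro-actions and metric entropy

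**What is inherited.** Plans are options in the sense of Sutton et al. (1999). Storing a policy for each approximate vector of exit values is an established technique (Hauskrecht et al., 1998; Parr, 1998; see also Wen et al., 2020). Our one-call upper bound combines it with the entropy of convex functions (Bronshtein, 1976). Perturbing a strongly convex function by signed bumps is the standard way to bound that entropy from below (Guntuboyina & Sen, 2013).

For several calls, we borrow Krylov's (1999) idea of smoothing the value of a restricted control problem. We also use a price per call (Harb et al., 2018) and Taylor nets for smooth functions (Kolmogorov & Tikhomirov, 1959).

**What is added.** Counting continuations gives no lower bound, because one policy may serve many of them. A stationary bank also lets the policy reorder its tests and stop at a convenient time. Our example makes independent features of the continuation matter at a constant fraction of the steps, using only two actions. Our upper bound shows that resolution $\sqrt\epsilon$ in belief and $\epsilon B$ in budget suffices up to logarithms, even though errors accumulate over calls.

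Table 1: Logarithm of the worst-case library size for fixed $K$ and $B=\lceil1/\epsilon\rceil$.

| Actions in the bank | Calls | Criterion | Logarithm of size |
|---|---|---|---|
| Rejection-only (Anonymous, 2026) | 1 | Every prior and budget | $\Theta(\log(1/\epsilon))$ |
| With diagnostics | 1 | Every prior and budget, or mean | $\Theta(\epsilon^{-(K+1)/2})$ |
| With diagnostics, fixed $m\ge2$ | $h\le c_0/\epsilon$ | Mean | $(h\epsilon)^{-(K+1)/2}$, up to logarithms |

## 4 A bank on which a constant fraction of decisions matter

**Two nearly identical diagnostics.** For $1\le i\le d$, let $\mathsf T_i(s)$ be a test with outcomes $\pm1$. It returns $+1$ with probability $e^s/(1+e^s)$ in state $i$ and $1/(1+e^s)$ in every other state. In the coordinates $x_i=\ln(p_i/p_0)$ of a belief $p$, it moves $x_i$ by $\pm s$.

Take an even $n\le B$ and an integer $k\ge1$, and put $\sigma=(nk)^{-1/2}$. The bank has two diagnostics $a\in\{+1,-1\}$, each of cost $\lfloor B/n\rfloor$.

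- With probability $1-1/n$, independently of the state, the outcome is *quiet*. Each $\mathsf T_i(\sigma)$ is run $k$ times, and the $d$ totals are reported.
- Otherwise the outcome is *loud*. If the state is $0$, this is announced with probability $1-\theta$, for a small constant $\theta$.
- A loud outcome without an announcement is a *miss*. On a miss, diagnostic $-1$ also reports $\mathsf T_1(\sigma/8)$. Diagnostic $+1$ instead reports $\mathsf T_1(\sigma/4)$ with probability $1/4$, and nothing further otherwise.

Each diagnostic has at most $(k+1)^d+4$ outcomes. We use $k=1$ when $B\ge1/\epsilon$.

**Theorem 2** (Two diagnostics defeat small libraries)**.** *There are $n_0,C_1>0$ and $c_1\in(0,1]$ with the following property. For even $n\ge n_0$, $k\ge1$, $B\ge n$, and every library of $N\ge1$ plans for this bank, some continuation forces every planner with at most $h$ mean calls to have mean regret at least*

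$$\frac{c_1}{nk}\left(1-\frac{C_1h\tau}{n}\right),\qquad \tau=\left\lceil\big(k^{-d/2}\ln(Nnk)\big)^{2/(K+1)}\right\rceil.\tag{2}$$

The continuation makes it worthwhile to wait for a loud outcome and optimal to leave immediately after a miss. Which diagnostic has the better miss depends on a random sign attached to the current budget and belief. The choice must be made before the miss occurs, so it matters at every step of the wait.

Meanwhile, quiet outcomes move the belief on a lattice. Within $\tau$ steps, the run spreads over about $\tau(k\tau)^{d/2}$ signs. Selecting a plan conveys only about $\ln N$ bits, so a call cannot follow the signs for much longer than $\tau$ steps. Appendix A gives the proof.

## 5 Two libraries that match the lower bound

**One call: cover the continuations.** For whole phases, the direct construction is already optimal.

**Theorem 3** (One call)**.** *Every stationary bank has an $(\epsilon,1)$-library with $\ln N=O(M\epsilon^{-d/2})$. It also has a library with $\ln N=O(B\epsilon^{-d/2})$ for which one call gives regret at most $\epsilon$ at every continuation, prior, and budget $b\le B$.*

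We round budgets to $O(M)$ levels, cover the convex continuation at each level, and store an optimal plan for every combination. Appendix B gives the details.

**Several calls: move a fictitious diagnostic forward.** Each call should need only the part of the value function near its starting point. A direct induction, however, demands accuracy $\epsilon/h$ from each call, which is expensive for a function that is merely convex. For a smoothed function, extra accuracy costs only logarithms.

**Theorem 4** (Several calls)**.** *For $1\le h\le M$, every stationary bank with $m\ge1$ actions has an $(\epsilon,h)$-library with $\ln N=O(m\,\mathcal E\ln^{3K+1}(B/\epsilon))$.*

Imagine giving the planner one free weak diagnostic and a small random addition to its budget. Its value just before this gift is smooth, so a small library contains a nearly optimal preceding piece. By stationarity, receiving the gift before that piece is at least as good as receiving it afterwards. The same gift can therefore be reused for each earlier piece. We pay for it once, at the start, where its mean value is $O(\epsilon)$. The final planner receives no gift. Appendix C gives the proof.

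## 6 SCOPE, RELATED WORK, AND CONCLUSION

Open-loop macro-actions and skipped replanning have performance guarantees for a given partially observable model (Flaspohler et al., 2020; Kong & Indelman, 2026). Kutay et al. (2026) study the memory of controllers for such models. Our library must be fixed before the continuation is known. The closest lower bounds we know for this interface are in Appendix G of Anonymous (2026). They give $\Omega(\epsilon^{-1/2})$ plans for two states and $\exp(\Omega(K))$ plans at constant error.

**Limits of the result.** We fix $K$ and do not optimize the constants. For several calls, a factor $m\operatorname{polylog}(B/\epsilon)$ remains in the exponent, and we do not prove the upper bound at every prior and budget. The hard diagnostics are not binary. The theorems concern library size and calls. They give neither an efficient library construction nor a running-time lower bound for a single known continuation.

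**Conclusion.** Reusable libraries of polynomial size do not extend from retries to all stationary diagnostics. In the worst case, storing whole phases is, up to a constant in the exponent, no better than enumerating approximate continuations. Shorter plans help at the rate in Theorem 1. This gives a worst-case justification for the source paper's division between precomputed count blocks and online diagnostic decisions.

## A THE LOWER BOUND: COMPLETE PROOF

### A.1 The continuations

Budget $b$ has *level* $j=\lfloor b/\lfloor B/n\rfloor\rfloor\le2n$. A diagnostic is affordable exactly when $j\ge1$, and it lowers the level by one. If $b\ge B/2$, then $j\ge n/2$. Set

$$\lambda=\frac1{64K},\qquad\theta=\frac\lambda{4000},\qquad\kappa=\frac\lambda{60}.$$

Let $e_1$ be the first coordinate vector of $\mathbb R^d$. Fix a smooth $g:\mathbb R^d\to[-1,1]$ supported in $(-1/2,1/2)^d$ such that:

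- $g=1$ within $\ell_\infty$ distance $1/32$ of $0$ and of $\pm e_1/4$;
- $g=-1$ within that distance of $\pm e_1/8$.

Let $\mathcal Z=\{z\in\mathbb Z^d:\|\sigma z\|_\infty\le3/2\}$. Given signs $\omega_{j,z}$ for $0\le j\le2n$ and $z\in\mathcal Z$, define

$$\psi_j(p)=\sum_{z\in\mathcal Z}\omega_{j,z}\,g\!\left(\frac{x(p)-\ln(1/\theta)\mathbf1}{\sigma}-z\right),$$

$$w(j,p)=R(p)+\frac{\lambda j}n+\kappa\|p\|_2^2+\beta\sigma^2\psi_j(p),\qquad R(p)=(10p_0-9)_+.$$

The bumps have disjoint supports, all inside a compact subset of the open simplex that depends only on $K$. Extend $\psi_j$ by zero. Then $|\psi_j|\le1$, and the first two derivatives of $\sigma^2\psi_j$ are bounded by a constant.

Choose a constant $\beta\in(0,\lambda/5]$ small enough that every $w(j,\cdot)$ is convex. Since $2\beta\sigma^2\le\lambda/n$, the function $w$ is nondecreasing in $j$. It is also uniformly bounded and Lipschitz in $p$.

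For a small constant $c_2>0$, put $W=1/2+c_2w$. Its supporting affine functions at interior beliefs take values in $[0,1]$ at the vertices. Collecting these vectors over levels at most $j$ represents $W$ by nested sets. We pass to finite sets in A.4.

The bank has no completions, so regret under $W$ is $c_2$ times regret under $w$. We work with $w$.

### A.2 Three facts about optimal play

Call $(j,p)$ *active at $z$* if $j\ge1$, $z\in\mathcal Z$, and $\|x(p)/\sigma-z\|_\infty\le1/32$. Then $\|x(p)\|_\infty\le2$, so $1/(8K)\le p_0\le9/10$.

The *gap* of a decision is the optimal value minus the value of making that decision and continuing optimally. Regret is the expected sum of the gaps incurred.

**Lemma 5** (Decision gaps)**.** *For sufficiently large $n$ and every $\omega$:*

1. *If $p_0\le10\theta$, leaving is optimal at every level.*
2. *In an active state, leaving has gap at least $2\lambda/n$.*
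3. *In a state active at $z$, diagnostic $a\ne\omega_{j-1,z}$ has gap at least $\beta\sigma^2/(10n)$.*

*Proof.* (1) Put $\vartheta=10\theta$ and $\phi(s)=\vartheta^2/(s+\vartheta)\in[0,\vartheta]$. The Bregman divergence of $\phi$ is

$$D(s',s)=\phi(s')-\phi(s)-\phi'(s)(s'-s)=\frac{\vartheta^2(s'-s)^2}{(s+\vartheta)^2(s'+\vartheta)}.$$

A quiet outcome consists of $k$ rounds, each using every $\mathsf T_i(\sigma)$ once. A round multiplies each $p_\ell$ by a factor in $[e^{-2\sigma},e^{2\sigma}]$, so it changes $p_\ell$ by at most $4\sigma p_\ell$. Beliefs form a martingale. Hence a round increases $\|p\|_2^2$ by at most $16\sigma^2$ in expectation, and $\phi(p_0)$ by at most $16\vartheta\sigma^2$.

A loud outcome increases these quantities by at most $1$ and $\vartheta$. Their expected increases per diagnostic are therefore at most $17/n$ and $17\vartheta/n$.

Start at $p_0\le\vartheta$, make $T\ge1$ diagnostics adaptively, and end at $p'$. Optional stopping gives

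$$\mathbb E D(p_0',p_0)=\mathbb E\phi(p_0')-\phi(p_0)\le17\vartheta\,\mathbb ET/n.$$

If $p'_0\ge9/10$, then $D(p'_0,p_0)\ge(0.8)^2/(4\cdot1.1)>1/7$. Thus $R(p')\le7D(p'_0,p_0)$. The expected gain over leaving immediately is at most

$$\frac{\mathbb ET}n\,(119\vartheta+17\kappa-\lambda)+\frac{2\beta}n\le0.$$

(2) Here $R(p)=0$. Make one diagnostic and then leave. An announcement gives $R=1$ and has probability $p_0(1-\theta)/n\ge4\lambda/n$. The quadratic term does not decrease in expectation. The remaining terms lose at most $(\lambda+2\beta)/n\le2\lambda/n$.

(3) The diagnostics differ only on a miss, which has probability at least $(1-p_0)/n\ge1/(10n)$. A miss first shifts $x$ by $\ln(1/\theta)\mathbf1$, giving a belief $\bar p$. The extra test then gives a belief $p'$ with $p'_0\le\theta e^{2+\sigma/4}\le10\theta$. By part 1, the optimal value there is $w(j-1,p')$.

At this belief $R(p')=0$. By the choice of $g$, we also have $\psi_{j-1}(p')=a\,\omega_{j-1,z}$.

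The test $\mathsf T_1(s)$ moves $\bar p$ by $\pm sv+O(s^2)$, where $v=\partial p/\partial x_1$ at $\bar p$. It therefore increases $\|p\|_2^2$ by $s^2\|v\|_2^2+O(s^3)$ in expectation. Since $(\sigma/8)^2=\frac14(\sigma/4)^2$, the quadratic terms of the two diagnostics differ by $O(\sigma^3)$.

Conditional on a miss, the correct sign thus gains $2\beta\sigma^2-O(\sigma^3)$. This is at least $\beta\sigma^2$ for large $n$. □

### A.3 No stored plan follows the signs for long

Begin in an active state. Call the run *live* while all outcomes have been quiet and all states, including the current one, have been active. A quiet outcome adds its totals to $z$ and preserves the offset $x/\sigma-z$. Given the hidden state, the live part of a plan's run therefore has a law determined by the plan and the initial $(j,z)$.

Let $T$ count the diagnostics the plan makes while the run is live. Let $a_t$ and $z_t$ be its choice and lattice position after $t$ diagnostics.

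**Lemma 6** (Correlation per call)**.** *Given a library of $N$ plans, there are signs $\omega$ such that, for every library plan, initial $(j,z)$, and hidden state $\ell$,*

$$\mathbb E_\ell\sum_{t<T}a_t\,\omega_{j-t-1,z_t}\le\tfrac12\mathbb E_\ell T+C\tau,\tag{3}$$

*where $\tau$ is defined in (2).*

*Proof.* Fix the plan and $(j,z,\ell)$, and draw independent uniform signs. The law of the run does not depend on them. The terms with $t<\tau$ contribute at most $\tau$. The rest equal

$$\sum_{t\ge\tau}\sum_{z'}\xi_{t,z'}\,\omega_{j-t-1,z'},\qquad \xi_{t,z'}=\mathbb E_\ell\big[a_t\mathbf1\{T>t,\ z_t=z'\}\big].$$

We have $\sum|\xi_{t,z'}|\le\mathbb E_\ell T$. After $t$ quiet outcomes, the displacement is determined by $d$ independent binomials, each with $kt$ trials and parameter in $[1/3,2/3]$. Hence $|\xi_{t,z'}|\le C(kt)^{-d/2}$, and

$$\sum_{t\ge\tau,\,z'}\xi_{t,z'}^2\le C(k\tau)^{-d/2}\,\mathbb E_\ell T.$$

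By Hoeffding's inequality, except with probability $e^{-L}$ the signed sum is at most

$$\sqrt{2LC(k\tau)^{-d/2}\,\mathbb E_\ell T}\le\tfrac12\mathbb E_\ell T+CL(k\tau)^{-d/2}.$$

There are at most $2nNK|\mathcal Z|$ choices of the plan and $(j,z,\ell)$. A union bound therefore succeeds with $L=O(\ln(Nnk))$. The definition of $\tau$ then gives $L(k\tau)^{-d/2}=O(\tau)$. □

### A.4 Proof of Theorem 2

Fix the signs from Lemma 6. Call a prior and budget *good* if $b\ge B/2$ and the initial state is active at some $z$ with $\|\sigma z\|_\infty\le1/2$.

Good pairs have probability at least a constant $c_3>0$. Indeed, the density of $x(p)$ is bounded below on $[-1,1]^d$, and the allowed offsets fill a fraction $16^{-d}$ of each lattice cell.

Fix a good pair. Let $T_0\le2n$ be the time at which the run would cease to be live if the planner never left. Both diagnostics have the same quiet outcomes, so the law of $T_0$ does not depend on the planner.

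Consider the first $\lfloor n/(8K)\rfloor$ diagnostics. A loud outcome occurs with probability at most $1/(8K)$. Given $\ell$, each coordinate of the quiet walk $\sigma z$ accumulates drift at most $1/(16K)$ in absolute value and variance at most $1/(8K)$. By Kolmogorov's inequality, it strays more than $1$ from its start with probability at most $4/(8K)$. The run therefore stays live with probability at least $1-(1+4d)/(8K)\ge1/2$. Hence $\mathbb ET_0\ge n/(16K)$.

Now take a planner that makes $H$ expected calls on this pair. Let $T_1\le T_0$ count its live diagnostics, and let $X$ count those with the wrong sign. Apply (3) to each call begun while the run is live, conditioning on $\ell$ and on the history before the call. Summing gives

$$\mathbb E(T_1-2X)\le\tfrac12\mathbb ET_1+C\tau H.$$

Let $\rho$ be the probability that the planner leaves while the run is live. Then $\mathbb ET_1\ge\mathbb ET_0-2n\rho$. By Lemma 5, its regret under $w$ is at least

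$$\frac{2\lambda\rho}n+\frac{\beta\sigma^2}{10n}\left(\frac{\mathbb ET_0-2n\rho}4-C\tau H\right)\ge\frac{\beta\sigma^2}{10n}\left(\frac n{64K}-C\tau H\right).$$

Regret is nonnegative on all other pairs. Averaging and multiplying by $c_2$ gives mean regret under $W$ at least $\sigma^2(2c_1-c_1C_1h\tau/n)$, for suitable constants.

Finally, keep finitely many supporting vectors at each level, enough to approximate $W$ from below within $c_1\sigma^2$. Take unions over lower levels to keep the sets nested. Every regret changes by at most $c_1\sigma^2$, which proves (2). □

### A.5 The lower bound in Theorem 1

Let $n$ be the largest even integer at most $\min\{B,c_1/(2\epsilon)\}$, and put $k=\lfloor c_1/(2\epsilon n)\rfloor$. For small $c_0$, the assumption $1\le h\le c_0M$ gives

$$n\ge n_0,\qquad n=\Theta(M),\qquad nk=\Theta(1/\epsilon),\qquad h\le n/(4C_1).$$

Since $c_1/(nk)\ge2\epsilon$, an $(\epsilon,h)$-library must have $\tau\ge n/(2C_1h)\ge2$. Removing the ceiling in (2) then loses at most a factor of two. Thus

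$$\ln(Nnk)\ge k^{d/2}\left(\frac n{4C_1h}\right)^{(K+1)/2}=\Omega(\mathcal E).$$

For $h=1$, we have $\mathcal E\ge\ln(1/\epsilon)/c_0$. Decreasing $c_0$ therefore absorbs the term $\ln(nk)$. □

## B ONE CALL: PROOF OF THEOREM 3

We use Bronshtein's (1976) theorem. Convex functions on $[0,1]^d$ with a fixed uniform bound and a fixed Lipschitz bound have a sup-norm $\epsilon$-net of logarithmic size $O(\epsilon^{-d/2})$. Each $W(b,\cdot)$ extends to such a function by the formula $\max_{\alpha\in H_b}[\alpha_0+\sum_{i\ge1}p_i(\alpha_i-\alpha_0)]$.

Fix an integer $\Delta\ge1$. Let $\underline W$ be $W$ with its budget argument rounded down to a multiple of $\Delta$. Enumerate all combinations of:

- a member of an $\epsilon/8$-net of functions at each multiple of $\Delta$;
- a prior from an $\epsilon/8$-net in $\ell_1$;
- an initial budget that is a multiple of $\Delta$.

Store an optimal affordable plan for each combination. Then $\ln N=O((1+B/\Delta)\epsilon^{-d/2})$.

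Write $V^*=1-F^*$ at normalized priors, and set $V^*=0$ at negative budgets. Given $(W,b,u)$, round $b$ down to a multiple $b'$ of $\Delta$. A plan designed for budget $b'-\Delta+1$ has $\Delta-1$ spare units when run from $b'$. The optimum for $\underline W$ at $b'$ is therefore at least $V^*(b-2(\Delta-1),u)$.

The value of a fixed plan under $\underline W$ is 1-Lipschitz in the prior. Each of the two nets thus costs at most $\epsilon/4$. Since $W\ge\underline W$, some stored plan has true value at least

$$V^*(b-2(\Delta-1),u)-\epsilon/2.$$

Taking $\Delta=1$ proves the second claim. For the first, take $\Delta=\lceil\epsilon B/4\rceil$. Telescoping over $b$ bounds the mean loss from the budget shift by $2(\Delta-1)/(B+1)\le\epsilon/2$. □

## C SEVERAL CALLS: PROOF OF THEOREM 4

Set

$$\Lambda=\ln(B/\epsilon),\qquad\mu=\epsilon/h,\qquad\delta=\frac{\epsilon^2}{10KB},\qquad\eta^2=\frac{440K\ln(2/\delta)}h.$$

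If $\eta>1$, then $h=O(\Lambda)$ and Theorem 3 suffices. Assume $\eta\le1$. Since $h\le M$, we have $\eta^2\ge1/M\ge\epsilon$ and $\mu\ge\epsilon^2$.

Let $\nu=c\sqrt\epsilon\le1/2$, with the constant chosen in C.4. Put

$$r=\lceil\log_2(82/\delta)\rceil=O(\Lambda),\qquad s_0=\frac{\epsilon B}{4(r+1)},\qquad s_1=\frac\nu{2(r+1)}.$$

### C.1 The library

Fix a nonempty set $S$ of states, with least element $\ell_0$.

- A node $(t,A)$ is *near* if $t\le\eta^2B$ and the coordinates of $A$ in $S$ are positive with all ratios at most $e^\eta$.
- A plan is *$S$-local* if all its internal nodes are near.
- An outcome $(a,y)$ is *small* if $c_a\le\eta^2B$ and the coordinates of $q_{a,y}$ in $S$ are positive with all ratios at most $e^{2\eta}$.

In an $S$-local plan, an outcome that is not small leads to a node that is not near, and hence to a leaf. At all other nodes, including the root, put $x_\ell=\ln(A_\ell/A_{\ell_0})$ for $\ell\in S$. Omitting the coordinate $x_{\ell_0}=0$, we have

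$$(t,x)\in\mathcal D=[0,2\eta^2B]\times[-3\eta,3\eta]^{|S|-1}.$$

Let $\mathcal C$ be the class of functions on $\mathcal D$ whose partial derivatives of each total order $0\le i\le r$, in the variables $(t/s_0,x/s_1)$, are bounded by $41\cdot2^i$.

**Lemma 7** (A small net)**.** *Restricted to integer $t$, the class $\mathcal C$ has a sup-norm $\delta$-net of logarithmic size $O(\mathcal E\Lambda^{3K+1})$.*

*Proof.* Cut the rescaled domain into cubes of side $1/(4K)$. Those containing an integer value of $t$ number

$$O(r\eta^2M)\cdot O(r\eta/\sqrt\epsilon)^d=O(\mathcal E\Lambda^{K+(K+1)/2}).$$

On each cube, a Taylor polynomial of degree $r-1$ has error at most $41\cdot2^{-r}\le\delta/2$. It has at most $r^K$ coefficients, each bounded by $41\cdot2^r$. Rounding them to multiples of $\delta/(2r^K)$ adds error at most $\delta/2$ and takes $O(\Lambda)$ bits per coefficient. Multiplying these counts proves the claim. □

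Number the actions $1,\dots,m$. Given functions $\Psi_0,\dots,\Psi_m$ on $\mathcal D$, score an $S$-local plan by

$$\sum_{\text{internal nodes}}A_{\ell_0}\Psi_a(t,x)+\sum_{\text{small leaves}}A_{\ell_0}\Psi_0(t,x).\tag{4}$$

Here $a$ is the action at the node. A small leaf is a leaf reached by a small outcome, or the root of the empty plan.

For every $S$, every integer budget at most $B$, and every $(m+1)$-tuple of net functions, store an affordable $S$-local plan minimizing (4). This library does not depend on $W$, and $\ln N=O(m\mathcal E\Lambda^{3K+1})$.

### C.2 The smoothed value

Fix $W$, and extend it by $W(b,\cdot)=W(B,\cdot)$ for $b>B$. For a normalized prior, let $\widehat F(b,u)$ be the minimum, over library planners, of the failure probability plus $\mu$ times the expected number of calls. Extend $\widehat F$ homogeneously in $u$. Real budgets are rounded down, and $\widehat F(b,u)=|u|$ for $b<0$.

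Then $0\le\widehat F\le|u|$. Empty calls are unnecessary, so a planner needs at most $b$ calls. Thus $\widehat F(b,\cdot)$ is a minimum of linear functions with coefficients in $[0,1+\mu b]$ when $b\ge0$. In particular, it is $4B$-Lipschitz in $\ell_1$ for $b\le3B$.

Define the gift using independent random variables. Let $\zeta$ be a sum of $r+1$ uniforms on $[0,s_0]$. Let each $Y_\ell$ be a sum of $r+1$ uniforms on $[0,s_1]$, and put $Z_\ell=e^{Y_\ell}/\mathbb Ee^{Y_\ell}$. Then

$$0\le\zeta\le\epsilon B/4,\qquad\mathbb EZ_\ell=1,\qquad|Z_\ell-1|\le\nu.$$

The smoothed value is

$$\overline F(b,u)=\mathbb E\,\widehat F(b+\zeta,\;u\odot Z).$$

The function $G$ is concave in $u$ and nonincreasing in $b$, and $\widehat F\le G$. Jensen's inequality gives

$$\overline F(b,u)\le G(b,u)\qquad(b\ge0).\tag{5}$$

A library plan $o$ that is affordable at $b$ is also affordable at $b+\zeta$. Apply $\widehat F\le\mu|\cdot|+P_o\widehat F$ at $(b+\zeta,u\odot Z)$ and take expectations. Multiplication by $Z$ commutes with every likelihood update, so

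$$\overline F(b,u)\le\mu|u|+P_o\overline F(b,u).\tag{6}$$

This is the frontloading step.

**Lemma 8** (Replacing a local plan)**.** *Let $0\le b<B+1$, $u\ne0$, and $S=\{\ell:u_\ell\ge\delta|u|\}$. Every affordable $S$-local plan $\pi$, whether stored or not, satisfies*

$$\overline F(b,u)\le2\mu|u|+P_\pi\overline F(b,u).$$

*Proof.* Normalize $|u|=1$, and let $u_S$ be $u$ with the coordinates outside $S$ set to zero. Define

$$\Psi_0(t,x)=\overline F(b-t,\;u_S\odot e^x),$$

$$\Psi_a(t,x)=\sum_{y\text{ not small}}\overline F(b-t-c_a,\;u_S\odot e^x\odot q_{a,y}).$$

By homogeneity, the score (4) of any affordable $S$-local plan $o$ is exactly $P_o\overline F(b,u_S)$.

These functions belong to $\mathcal C$. In the rescaled variables, each is a convolution, in every coordinate, with $r+1$ uniform densities of unit width. The function being convolved is at most $2e^3<41$ on the relevant range, because $\sum_yq_{a,y}\le\mathbf1$. Each differentiation replaces one uniform density by a difference of two point masses. It therefore multiplies the bound by at most two.

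Take the stored plan $o$ for $S$, $\lfloor b\rfloor$, and net approximations of these functions. At each depth of a plan, the weights $A_{\ell_0}$ sum to at most one. There are at most $B+1$ depths, so the approximation changes every score by at most $(B+1)\delta$. Replacing $u_S$ by $u$ changes each plan's value by at most $4BK\delta$. Hence

$$P_o\overline F(b,u)-P_\pi\overline F(b,u)\le2(B+1)\delta+8BK\delta\le\epsilon^2\le\mu.$$

Now apply (6). □

### C.3 An optimal policy has few local pieces

Fix a normalized prior $u$, a real budget $b\in[0,B+1)$, and an optimal unrestricted plan. Cut its tree into pieces as follows. At the start of a piece, let $S$ contain the states of posterior probability at least $\delta$. End the piece at a leaf or at the first node that is not near, measuring cost and likelihood from the start of the piece.

Apply Lemma 8 to every piece reached with positive probability, and (5) at the final leaves. Telescoping gives

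$$\overline F(b,u)\le F^*(b,u)+2\mu\,\mathbb E[\text{number of pieces used}].\tag{7}$$

On any run, at most one piece ends in success or by leaving the bank. At most $\eta^{-2}$ pieces end because of cost.

For the remaining pieces, use the concave potential

$$\Phi(p)=\sum_\ell\ln(1+p_\ell/\delta)\in[0,K\ln(2/\delta)].$$

The posteriors at piece boundaries form a martingale, with success treated as a final observation. The expected decrease of $\Phi$ over a piece from $p$ to $p'$ is therefore

$$\mathbb E\sum_\ell(v_\ell-1-\ln v_\ell),\qquad v_\ell=\frac{p'_\ell+\delta}{p_\ell+\delta}.$$

Every summand is nonnegative. If the likelihood condition ends the piece, some $\ell\in S$ has $p'_\ell/p_\ell\notin[e^{-\eta/2},e^{\eta/2}]$. Since $p_\ell\ge\delta$, this gives $|v_\ell-1|\ge\eta/6$, and that summand is at least $\eta^2/108$.

The expected number of pieces is thus at most

$$1+\eta^{-2}+108K\ln(2/\delta)\,\eta^{-2}\le h/4.$$

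By (7),

$$\overline F(b,u)\le F^*(b,u)+\epsilon/2.\tag{8}$$

### C.4 Removing the gift

Let $b$ be uniform on $[0,B+1)$, so that $\lfloor b\rfloor$ is uniform on $\{0,\dots,B\}$. At normalized priors, $0\le\widehat F\le1$. Shifting $b$ by $\zeta$ therefore changes its mean by at most $\zeta/(B+1)\le\epsilon/4$.

For the prior, write $u=\Gamma/|\Gamma|$, where the $\Gamma_\ell$ are independent standard exponentials. The total $|\Gamma|$ has mean $K$ and is independent of $u$. For every positively homogeneous $f$ with $0\le f(v)\le|v|$,

$$\mathbb Ef(u\odot Z)-\mathbb Ef(u)=\frac{\mathbb Ef(\Gamma\odot Z)-\mathbb Ef(\Gamma)}K.$$

The density of $\Gamma_\ell Z_\ell$ at $s\ge0$ is $\mathbb E[Z_\ell^{-1}e^{-s/Z_\ell}]$. Expand around $Z_\ell=1$. The linear term has mean zero, and the remainder is $O(\nu^2e^{-s/2})$. The joint densities of $\Gamma\odot Z$ and $\Gamma$ therefore differ at $v$ by $O(\nu^2e^{-|v|/2})$.

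Integrating against $f$ bounds the displayed difference by $O(\nu^2)$ in absolute value. Choose the constant in $\nu=c\sqrt\epsilon$ so that this is at most $\epsilon/4$.

Apply this to $f=\widehat F(b+\zeta,\cdot)$. Together with the budget estimate and (8), it gives

$$\mathbb E\widehat F\le\mathbb E\overline F+\epsilon/2\le\mathbb EF^*+\epsilon.$$

The planner attaining $\widehat F$ therefore satisfies

$$\text{mean regret}+\frac\epsilon h\cdot\text{mean calls}\le\epsilon.$$

Both terms are nonnegative. Its mean regret is at most $\epsilon$, and it makes at most $h$ mean calls. □
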